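# Uniqueness of the optimal control for the steady Burgers equation with a one-signed target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the box-constrained tracking problem for the steady one-dimensional Burgers equation, with homogeneous Dirichlet conditions and a control acting on the whole interval. If the desired state does not change sign, we prove that this nonconvex problem has exactly one stationary point. The viscosity $\nu>0$, the Tikhonov parameter $\lambda>0$, the constant bounds and the size of the desired state are arbitrary. The second-order sufficient condition then holds automatically, with coercivity constant $\lambda/50$, and all stationary controls of the piecewise linear discretization converge in $L^2$ with order $h^{3/2}$. Examples show that uniqueness can fail if the desired state changes sign or if the control acts on a subinterval.

## 1. Introduction

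This paper concerns the number of solutions of the problem

$$
\mathbf{(P)}\quad\left\{
\begin{aligned}
&\min\ J(y,u)=\tfrac12\|y-y_d\|_{L^2(0,1)}^2+\tfrac\lambda2\|u\|_{L^2(0,1)}^2\quad\text{subject to}\\
&-\nu y''+yy'=\chi_\omega u\ \text{ in }(0,1),\qquad y(0)=y(1)=0,\\
&\alpha\le u\le\beta\ \text{ a.e. in }(0,1).
\end{aligned}\right.
$$

Merino [7] obtained finite element error estimates for (P) under the restriction $\|\chi_\omega\bar u\|_{L^2}<\nu^2$ and a second-order sufficient condition. He points out in [7, Remark 1] that the optimal control need not be unique, because the feasible set need not be convex. The target in his test problem, $x(1-x)$, is nonnegative. We ask whether the sign of the target is by itself enough to settle both uniqueness and the second-order condition.

The uniqueness results we know for nonlinear tracking problems rest on smallness or on a favorable sign of the nonlinear term in the Lagrangian. For the time-dependent Burgers equation, Trélat, Zeng and Zhang [12] prove uniqueness for small data. For semilinear elliptic equations, Ahmad Ali, Deckelnick and Hinze require an explicit bound on the adjoint state [1], or a sign of the adjoint state matched to the convexity of the nonlinearity [2]. In the opposite direction, Pighin [8] and Christof and Hafemeyer [4] show that nonlinear tracking problems can have several global minimizers.

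For $\omega=(0,1)$ and $y_d$ of one sign, we answer the question affirmatively, with no smallness assumption. Every stationary point satisfies the second-order condition with a constant that depends only on $\lambda$ (Theorem 1). Consequently there is only one stationary point, and the projected gradient method with a small fixed step reaches it from any admissible control (Theorem 2). Standard arguments in the spirit of [3, 7, 9] then give the order $h^{3/2}$ without further hypotheses (Theorem 3). To our knowledge, this is the first uniqueness theorem for (P) that covers all viscosities and arbitrarily large targets.

The result does not come from convexity. The counterpart of the sign condition in [2] is $1+p'\ge0$, where $p$ is the adjoint state, and it fails for large constant targets (Remark 1). What survives is that $1+p'$ changes sign at most once. Where it is negative, the optimality condition determines the shape of the control. This lets us bound the negative part of the Hessian through the state equation.

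Section 2 collects the facts we need about the state equation, and Section 3 contains the main estimate. Uniqueness is deduced in Section 4 and the error estimate in Section 5. We close with two examples of nonuniqueness.

## 2. The control problem

Let $\nu,\lambda>0$, let $\alpha<\beta$ be real numbers, and let $y_d\in L^2(0,1)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(0,1)$, and $U_{ad}=\{u\in L^2(0,1):\alpha\le u\le\beta\}$. The following hypothesis is in force in Sections 3–5.

**Assumption 1.** $\omega=(0,1)$, and either $y_d\ge0$ a.e. or $y_d\le0$ a.e.

The reflection $f(x)\mapsto-f(1-x)$, applied to $y$, $u$ and $y_d$, replaces $[\alpha,\beta]$ by $[-\beta,-\alpha]$ and reduces the second case to the first. Next, divide $y,y_d$ by $\nu$, divide $u,\alpha,\beta$ by $\nu^2$, and multiply $\lambda$ by $\nu^2$. This divides $J$ by $\nu^2$ and preserves all our statements. We therefore take $\nu=1$ and, under Assumption 1, $y_d\ge0$.

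### 2.1. The state equation

For $y\in H^1(0,1)$, set
$$L_yz=-z''+(yz)',\qquad L_y^*p=-p''-yp'.$$
Given $\ell\in(0,1]$, define $\rho>0$, $M$ and $R$ on $[0,1]$ by
$$\rho'=-y\rho,\qquad \int_0^\ell\rho\,dx=1,\qquad M(x)=\int_0^x\rho\,ds,\qquad R=\frac M\rho. \tag{1}$$
Let $K(a,b)=\min\{a,b\}(1-\max\{a,b\})$.

**Lemma 1.** *If $L_yz=v$ in $(0,\ell)$ and $z(0)=0$, then*
$$z(x)=\frac1{\rho(x)}\int_0^\ell K(M(x),M(s))\,v(s)\,ds+z(\ell)\frac{R(x)}{R(\ell)},\qquad 0\le x\le \ell. \tag{2}$$

**Proof.** In the variable $a=M(x)$, the function $Z=\rho z$ solves $-d^2Z/da^2=v/\rho$ on $(0,1)$. The Dirichlet Green function of this equation is $K$. ∎

Taking $\ell=1$ shows that $L_y$ and $L_y^*$ are isomorphisms from $H^2\cap H_0^1$ onto $L^2$, with Green functions that are positive in the open square. Their inverses are uniformly bounded for $y$ in bounded subsets of $H^1$.

For every $f\in L^2$, the equation $-y''+yy'=f$ has a solution in $H^2\cap H^1_0$, by the a priori bound $\|y'\|\le\|f\|$ and the Leray–Schauder theorem. The solution is unique, since two solutions satisfy $L_{(y_1+y_2)/2}(y_1-y_2)=0$. It depends smoothly on $f$ by the implicit function theorem, and it is bounded in $H^2$ for bounded $f$. We shall repeatedly use the quantities $G=\frac12y^2-y'$ and $F=\frac12\rho y^2$, together with the identities
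$$G'=f,\qquad(\rho y')'=-\rho f,\qquad F'=\rho'G. \tag{3}$$

### 2.2. Existence of optimal controls

Denote by $y(u)$ the state associated with $u$, and let $j(u)=J(y(u),u)$. The map $u\mapsto y(u)$ takes weakly convergent sequences to sequences converging in $C^1[0,1]$. Hence (P) has a solution. The same compactness shows that the optimal state depends continuously on $y_d$ on any set of targets for which it is unique.

## 3. Optimality conditions

### 3.1. First-order conditions

Let $y=y(u)$, and let $p=p(u)\in H^2\cap H_0^1$ solve $L_y^*p=y-y_d$. Differentiating the state equation twice gives
$$j'(u)=p+\lambda u,\qquad j''(u)v^2=\lambda\|v\|^2+\int_0^1\mu z^2\,dx, \tag{4}$$
where $\mu=1+p'$ and $z=L_y^{-1}v$. In particular, $j'$ is Lipschitz continuous on $U_{ad}$.

We call $u\in U_{ad}$ *stationary* if $(j'(u),w-u)\ge0$ for all $w\in U_{ad}$, or equivalently if
$$u=P_{[\alpha,\beta]}(-p/\lambda). \tag{5}$$
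Every local minimizer is stationary. The adjoint equation can be written as $\mu'+y\mu=y_d$. Since $y_d\ge0$,
$$\mu/\rho\ \text{ is nondecreasing on }[0,1]. \tag{6}$$

**Remark 1.** For $y_d\equiv N$ we have $p=p_0+Np_1$, where $L_y^*p_0=y$ and $L^*_yp_1=-1$. Here $p_1'/\rho$ is strictly increasing and $\int_0^1p_1'=0$, so $p_1'(0)<0$. By compactness, $\mu(0)\to-\infty$ as $N\to\infty$, uniformly on $U_{ad}$. Take $u=(\alpha+\beta)/2$ in (4), and a fixed smooth $z\ne0$ supported where $p_1'<0$. This shows that $j$ is not convex on $U_{ad}$ for large $N$.

### 3.2. Second-order conditions

Fix a stationary control $u$ and a direction $v\in L^2$ that vanishes outside
$$\mathcal I=\{x:\ p(x)+\lambda u(x)=0\}.$$
With $z=L_y^{-1}v$, our goal is the inequality
$$-\int_0^1\mu z^2\,dx\le\frac{49}{50}\lambda\|v\|^2. \tag{7}$$

Two cases are immediate. If $\mu(0)\ge0$, then $\mu\ge0$ by (6). If $\beta\le0$, then $y=L_{y/2}^{-1}u\le0$ and so $L_y^*p\le0$. In that case either $p\equiv0$ and $\mu\equiv1$, or $p<0$ in $(0,1)$ and $v=0$. We assume from now on that $\mu(0)<0<\beta$.

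Let
$$V(x)=-\int_0^x\mu\,ds=-x-p(x).$$
Since $V(1)=-1$, the function $\mu$ has a first zero $x_0$, and $V$ has a first zero $x_1\in(x_0,1)$. Put $V_0=V(x_0)$. By (6), $\mu\ge0$ on $[x_0,1]$. The mean value theorem gives $\ell\in[x_0,x_1]$ with $\int_{x_0}^{x_1}\mu z^2=V_0z(\ell)^2$. Thus
$$-\int_0^1\mu z^2\,dx\le\int_0^{x_0}V'z^2\,dx-V_0z(\ell)^2. \tag{8}$$
On $(0,\ell]$ we have $V\ge0$ and $u=P_{[\alpha,\beta]}((x+V)/\lambda)>0$.

We use this $\ell$ in (1), and regard functions on $[0,\ell]$ also as functions of $a=M(x)\in[0,1]$. The arguments $a$ and $b$ always refer to this variable, and a dot means $d/da$. We abbreviate
$$n=1-a,\qquad a_0=M(x_0),\qquad n_0=1-a_0,\qquad\rho_\ell=\rho|_{x=\ell}.$$
Then $\dot\rho=-y$. Moreover $\dot V=-\mu/\rho$, so $V$ is concave in $a$ and increasing on $[0,a_0]$. Define
$$A=\frac1\lambda\int_0^{a_0}\frac{\dot V(a)}{\rho(a)^2}\int_0^1K(a,b)^2\frac{\chi_{\mathcal I}(b)}{\rho(b)}\,db\,da,\qquad E=\int_0^1\frac{a^2\rho_\ell^2}{\rho(a)^2}\,da,$$
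$$D(a)=\frac n{\rho(a)^2}\int_0^1K(a,b)\frac{u(b)}{\rho(b)}\,db.$$

**Lemma 2.**

1. *If $R$ is nondecreasing on $[0,\ell]$ and $A+E\le49/50$, then (7) holds.*
2. *The function $u/n$ is nondecreasing.*
3. *We have $A\le\int_0^{a_0}D\,da$. If $\rho$ is nonincreasing on $[0,\ell]$, then*
$$A\le\int_0^{a_0}\frac{2+a}{2+a_0}\,D(a)\,da. \tag{9}$$

**Proof.** 1. Consider the seminorm $|f|_V^2=\int_0^{a_0}\dot Vf^2\,da$. The positive part of $\dot V$ is nonincreasing and has integral $V_0$. Chebyshev's integral inequality therefore gives $|R/R(\ell)|_V^2\le V_0E$. By (2) and the Cauchy–Schwarz inequality,
$$|z|_V^2\le\left(\sqrt{\lambda A}\,\|v\|+\sqrt{V_0E}\,|z(\ell)|\right)^2\le(A+E)\left(\lambda\|v\|^2+V_0z(\ell)^2\right).$$
Now use (8).

2. Let $q(b)=\min\{1,(1-b)/n_0\}$, with $q\equiv1$ if $n_0=0$. The quotient $V/q$ is nondecreasing. This is clear on $[0,a_0]$, and on $[a_0,1)$ it follows because $V$ is concave and nonnegative. Thus $u/q$ is the median of the three nondecreasing functions
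$$\frac{\max\{\alpha,0\}}q,\qquad\frac{x+V}{\lambda q},\qquad\frac\beta q.$$
Hence $u/q$ is nondecreasing, and so is $u/n=(u/q)/\max\{n,n_0\}$.

3. Fix $a\in(0,a_0)$. For $b\le a$, concavity gives $\dot V(a)\le V(b)/b$. For $b\ge a$, we have $a\dot V(a)\le V(a)\le V(b)/q(b)$. Therefore
$$\dot V(a)K(a,b)\le n\,\sigma(b)V(b),\qquad\sigma(b)=\frac{\min\{1,(1-b)/n\}}{q(b)}.$$
The function $\sigma$ equals $1$ on $[0,a]$ and $\max\{1-b,n_0\}/n$ on $[a,1)$, so it is nonincreasing. On $\mathcal I$ we have $V\le x+V=\lambda u$. It follows that
$$A\le\int_0^{a_0}\frac n{\rho(a)^2}\int_0^1K(a,b)\,\sigma(b)\frac{u(b)}{\rho(b)}\,db\,da.$$
Since $\sigma\le1$, the first bound follows.

If $\rho$ is nonincreasing, then $u/(\rho q)$ is nondecreasing. Chebyshev's inequality for the measure $Kq\,db$ allows us to replace $\sigma$ by its mean. This mean is at most $(2+a)/(2+a_0)$, because
$$\int_0^1K\sigma q\,db=\frac{an(2+a)}6,\qquad\int_0^1Kq\,db=\frac{an}2-\frac{an_0^2}6\ge\frac{an(2+a_0)}6.\qquad∎$$

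It remains to verify the hypotheses of part 1, according to the sign of $y(\ell)$. Both cases involve the functions
$$T=\tanh\tau,\qquad\gamma=\tanh\tau+\frac\tau{\cosh^2\tau}\qquad(\tau\ge0). \tag{10}$$
They satisfy
$$\gamma\le\frac65,\qquad T\gamma\le\frac{11}{10},\qquad T\gamma\le2T^2-\frac23T^4. \tag{11}$$
For the first bound, $\gamma$ is maximal where $\tau\tanh\tau=1$, and there $\gamma=\tau$. This root is less than $6/5$ because $e^{12/5}>11$. The second bound follows from
$$T\gamma=1+\frac{\tau\tanh\tau-1}{\cosh^2\tau}\le1+4(\tau-1)_+e^{-2\tau}\le1+2e^{-3}.$$
The third follows from the expansion $\gamma=2T-\sum_{m\ge1}\frac2{4m^2-1}T^{2m+1}$.

**Lemma 3.** *If $y(\ell)\ge0$, then $R$ is nondecreasing on $[0,\ell]$ and $A+E\le49/50$.*

**Proof.** By (3), $\rho y'$ is strictly decreasing on $[0,\ell]$, so $y>0$ in $(0,\ell)$. Hence $\rho$ decreases strictly and $R$ increases. Write $\rho=\rho_\ell\cosh^2\tau$ and use (10), so that $T^2=1-\rho_\ell/\rho$. For $a<1$, set
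$$Y=\frac yT,\qquad\bar Y(a)=\frac1n\int_a^1Y\,db.$$
Since $\dot\rho=-YT$,
$$n\bar Y=\int_{\rho_\ell}^{\rho}\frac{ds}{\sqrt{1-\rho_\ell/s}}=\rho\gamma. \tag{12}$$

*Step 1: the shape of $Y$.* We have $\frac12Y^2=F/(\rho-\rho_\ell)$. Let $H=F-(\rho-\rho_\ell)G$. By (3), $H'=-(\rho-\rho_\ell)u$, and differentiation gives
$$\dot Y=\frac H{\rho^2T^3},\qquad H(a)=\frac12\rho_\ell\,y(\ell)^2+\int_a^1T^2u\,db>0.$$
Thus $Y$ is increasing, and so is $-\dot T=\rho_\ell Y/(2\rho^2)$. The function $T$ is therefore concave. It vanishes at $a=1$, so $T/n$ is nondecreasing.

By Lemma 2, $T^2u/n^3$ is nondecreasing. Averaging over $[a,1]$ with weight $(1-b)^3$ shows that $H/n^4$ is nondecreasing. Since $\rho^2T^3$ decreases, $\dot Y/n^4$ is nondecreasing as well. Finally, $Y(0)=0$, and averaging over $[0,a]$ with weight $(1-b)^4$ shows that $Y/(1-n^5)$ is nondecreasing. Consequently,
$$\frac Y{\bar Y}\le\frac{1-n^5}{1-n^5/6}\le1-n^6=:\Theta(a). \tag{13}$$
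The last inequality is equivalent to $n^5(5-6n+n^6)\ge0$.

*Step 2: a bound for $D$.* Apply (2) to $L_yy=u+(y^2/2)'$ and integrate by parts. This gives
$$\int_0^1K(a,b)\frac u\rho\,db=\rho y+\frac n2\int_0^ay^2\,db-\frac a2\int_a^1y^2\,db-a\rho_\ell\,y(\ell).$$
We discard the last term, which is nonpositive, and estimate the other three.

- By (12) and (13), $ny/\rho\le\Theta T\gamma$.
- For $b\le a$, we have $y(b)\le Y(b)\le\Theta(b)\bar Y(a)$, because $\bar Y$ is increasing.
- By the Cauchy–Schwarz inequality, $n\int_a^1y^2\,db\ge(\rho-\rho_\ell)^2=\rho^2T^4$.

With $\Psi(a)=\int_0^a\Theta^2\,db$, we obtain
$$D\le\Theta T\gamma+\tfrac12\Psi\gamma^2-\tfrac a2T^4. \tag{14}$$

*Step 3: integration.* Put $X=T\gamma-\frac12T^4$. By (11), $X\le2T^2-\frac76T^4$. Hence $X\le\frac67$ and $X+(1-T^2)^2\le1$. For $a\le a_0$, let $r=(2+a)/(2+a_0)$. Since $r\ge a$ and $\Theta\ge a$, inequalities (14) and (11) yield
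$$
\begin{aligned}
rD+a^2(1-T^2)^2&\le r(\Theta-a)T\gamma+(ra-a^2)X+a^2\big(X+(1-T^2)^2\big)+\tfrac r2\Psi\gamma^2\\
&\le r\,g(a)+\tfrac17a^2,
\end{aligned}
$$
where $g=\frac{11}{10}\Theta-\frac{17}{70}a+\frac{18}{25}\Psi$. The integrand of $E$ is $a^2(1-T^2)^2$, which we bound by $a^2$ for $a>a_0$. By (9),
$$A+E\le\frac1{2+a_0}\int_0^{a_0}(2+a)g\,da+\frac13-\frac27a_0^3.$$

The function $g$ vanishes at $0$. It is increasing, since
$$\dot g\ge\tfrac{18}{25}-\tfrac{17}{70}+\tfrac{33}5n^5-\tfrac{36}{25}n^6>0.$$
The mean of $(2+a)g$ over $[0,a_0]$ is therefore at most
$$\int_0^1(2+a)g\,da=\frac{11}{10}\cdot\frac{123}{56}-\frac{17}{70}\cdot\frac43+\frac{18}{25}\cdot\frac{1103}{1260}<2.73.$$
Using $a_0/(2+a_0)\le(1+2a_0)/9$, we arrive at
$$A+E\le\frac{191}{300}+\frac{91}{150}a_0-\frac27a_0^3.$$
The right-hand side is maximal at $a_0^2=637/900$, where it is less than $0.977$. ∎

If the state is negative at $\ell$, the boundary conditions at $x=1$ force it to be small on $[0,\ell]$. Cruder bounds then suffice.

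**Lemma 4.** *If $y(\ell)<0$, then $R$ is nondecreasing on $[0,\ell]$ and $A+E\le0.95$.*

**Proof.** Let $\xi$ be the first zero of $p$ in $(0,1]$. Then $\xi>\ell$, and $p<0<u$ in $(0,\xi)$. In particular, $\mu(\xi)\ge1$. By (3), $\rho y'$ decreases on $[0,\xi]$, so $y<0$ and $y'<0$ on $[\ell,\xi]$. Hence $\xi<1$.

*Step 1: $\mu(\xi)\le2$.* Let $\xi_1$ be the first zero of $y$ after $\xi$. On $(\xi,\xi_1]$ we have $\rho>\rho(\xi)$. By (6), $\mu>1$ there, and hence $p>0$. So $\xi_1<1$, and $p$ has a next zero $\xi_2\in(\xi_1,1]$.

Necessarily $\alpha<0$, since otherwise $u\ge0$ and $y\ge0$ everywhere. Thus $u<0$ in $(\xi,\xi_2)$. As $y'(\xi_1)\ge0$, (3) gives $y>0$ on $(\xi_1,\xi_2]$. On this interval write $\rho=\rho(\xi_1)\cos^2\phi$, where $\phi$ increases from $0$ and stays below $\pi/2$. Then $y=2\phi'\tan\phi$, and by (3),
$$2\phi'(x)^2=\frac{F(x)}{\rho(\xi_1)-\rho(x)}=\frac{\int_{\xi_1}^x(-G)(-\rho')\,ds}{\int_{\xi_1}^x(-\rho')\,ds}.$$
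Since $-G$ increases, $\phi$ is convex. Therefore $\phi(x)\le\frac\pi2\frac{x-\xi_1}{\xi_2-\xi_1}$, and the mean of $\rho$ over $[\xi_1,\xi_2]$ is at least $\rho(\xi_1)/2$.

It follows that the mean of $\rho/\rho(\xi)$ over $[\xi,\xi_2]$ is at least $1/2$. On this interval $\mu\ge\mu(\xi)\rho/\rho(\xi)$, and $\mu=1+p'$ has mean $1$. Thus $\mu(\xi)\le2$.

*Step 2: a bound for $\ell$.* Write $G(\ell)=2k^2$ with $k>0$. On $[\ell,\xi]$ we have $y'\le\frac12y^2-2k^2$. By comparison, $y(x)\le-2k\tanh k(x-\ell)$. Take $\tau=k(\xi-\ell)$ in (10). From $V(\ell)\ge0$, $V(\xi)=-\xi$, (6) and Step 1, we get
$$\xi\le\int_\ell^\xi\mu\,dx\le2\int_\ell^\xi\frac{\rho(x)}{\rho(\xi)}\,dx\le2\int_\ell^\xi\frac{\cosh^2k(x-\ell)}{\cosh^2\tau}\,dx=\frac\gamma k.$$
Therefore
$$\kappa:=k\ell\le\gamma-\tau=T-\tau T^2\le T-T^3<0.39.$$

*Step 3: estimates on $[0,\ell]$.* Here $G\le2k^2$, so comparison gives $y\ge-2k\tanh kx\ge-2k^2x$. At a positive maximum of $y$ we have $y^2=2G\le4k^2$. Thus $|y|\le2k$, which implies $R\le(e^{2\kappa}-1)/(2k)$ and
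$$R'=1+yR\ge1-\kappa(e^{2\kappa}-1)>0.$$
Also $\rho_\ell/\rho\le e^{\kappa^2}$, so $E\le\frac13e^{2\kappa^2}<0.46$.

To estimate $A$, note that
$$\int_0^\ell s\,u(s)\,ds=\ell G(\ell)-\frac12\int_0^\ell y^2\,ds+y(\ell)\le2k^2\ell.$$
With extrema taken over $[0,\ell]$, we also have
$$K(a,M(s))\le ns\max\rho,\qquad\max\rho\ge1/\ell,\qquad\max\rho\le e^{2\kappa}\min\rho.$$
Together these give $D\le2\kappa^2e^{4\kappa}n^2$. By Lemma 2, $A\le\frac23\kappa^2e^{4\kappa}<0.49$. ∎

Lemmas 2–4 prove (7). In view of (4), we have established the following.

**Theorem 1.** *Under Assumption 1, every stationary control $u$ of (P) satisfies*
$$j''(u)v^2\ge\frac\lambda{50}\|v\|^2$$
*for all $v\in L^2(0,1)$ that vanish a.e. on the set where $j'(u)\ne0$.*

No sign restriction is placed on $v$, so this is the strong form of the second-order sufficient condition. We have not tried to optimize the constant.

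## 4. Uniqueness of the optimal control

**Lemma 5.** *Under Assumption 1, for each stationary control $\bar u$ there is $\varepsilon>0$ such that*
$$(j'(u),u-\bar u)\ge\frac\lambda{100}\|u-\bar u\|^2\qquad\text{for all }u\in U_{ad}\text{ with }\|u-\bar u\|\le\varepsilon. \tag{15}$$

**Proof.** Otherwise there are admissible controls $u_m=\bar u+t_mv_m$ with $t_m\downarrow0$, $\|v_m\|=1$, $v_m\rightharpoonup v$ and $(j'(u_m),v_m)<\lambda t_m/100$. By (5), $j'(\bar u)v_m\ge0$ a.e., and the integrals of these functions tend to zero. Hence $j'(\bar u)v=0$ a.e.

Taylor's formula gives $j''(\bar u)v_m^2\le\lambda/100+o(1)$. On the other hand, (4), the compactness of $v\mapsto z$ and Theorem 1 give
$$\lim_{m\to\infty}j''(\bar u)v_m^2=\lambda(1-\|v\|^2)+j''(\bar u)v^2\ge\lambda/50.$$
This is a contradiction. ∎

**Theorem 2.** *Under Assumption 1, problem (P) has exactly one stationary control $\bar u$, which is therefore its only local or global minimizer. Let $\Lambda$ be a Lipschitz constant of $j'$ on $U_{ad}$, and let $0<s\le1/\Lambda$. Then the iteration*
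$$u_{m+1}=\Phi(u_m):=P_{[\alpha,\beta]}\big(u_m-sj'(u_m)\big)$$
*converges to $\bar u$ in $L^2(0,1)$ for every $u_0\in U_{ad}$.*

**Proof.** The map $\Phi$ is $2$-Lipschitz, and its fixed points are the stationary controls. The usual descent estimate reads
$$j(\Phi(u))\le j(u)-\frac1{2s}\|\Phi(u)-u\|^2.$$
So $u_{m+1}-u_m\to0$ along every orbit. The variational inequality that defines $u_{m+1}$ is equivalent to
$$u_{m+1}=P_{[\alpha,\beta]}\Big(-\frac{p(u_m)}\lambda+\frac{1-s\lambda}{s\lambda}(u_m-u_{m+1})\Big).$$
The adjoint states are precompact in $L^2$. Hence every orbit has a subsequence that converges strongly to a stationary control.

Let $\bar u$ be any stationary control. By (15), it is the only one within distance $\varepsilon$. Integrating (15) along segments gives $j(u)\ge j(\bar u)+\frac\lambda{200}\|u-\bar u\|^2$ in the same ball. It follows that $\Phi$ maps the relatively open set
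$$\mathcal N=\{u\in U_{ad}:\ \|u-\bar u\|<\varepsilon/2,\ \ j(u)<j(\bar u)+\lambda\varepsilon^2/800\}$$
into itself. An orbit in $\mathcal N$ accumulates at $\bar u$, so $j(u_m)\downarrow j(\bar u)$. By quadratic growth, $u_m\to\bar u$.

Thus every orbit converges, and the set of initial points attracted to $\bar u$ is the relatively open set $\bigcup_m\Phi^{-m}(\mathcal N)$. These sets, one for each stationary control, partition $U_{ad}$. Since $U_{ad}$ is connected, there is only one. ∎

## 5. Finite element approximation of the control problem

On a uniform mesh of size $h$, let $W_h$ be the space of continuous piecewise linear functions, with nodal interpolant $\Pi_h$. Put $V_h=W_h\cap H_0^1$ and $U_{ad,h}=W_h\cap U_{ad}$. If $\alpha\le0\le\beta$, everything below also holds for the choice $U_{ad,h}=V_h\cap U_{ad}$ of [7], because $\bar u$ then vanishes at both endpoints.

The discrete optimality system for $(y_h,p_h,u_h)\in V_h\times V_h\times U_{ad,h}$ is
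$$
\begin{aligned}
(y_h',\varphi')+(y_hy_h',\varphi)&=(u_h,\varphi)&&\forall\varphi\in V_h,\\
(p_h',\varphi')-(y_hp_h',\varphi)&=(y_h-y_d,\varphi)&&\forall\varphi\in V_h,\\
(p_h+\lambda u_h,w-u_h)&\ge0&&\forall w\in U_{ad,h}.
\end{aligned}\tag{16}
$$
The constants $C$ and $h_0$ below may depend on all the data, including the viscosity.

**Lemma 6.** *For $h\le h_0$, system (16) is solvable, and every solution satisfies $\|p_h-p(u_h)\|\le Ch^2$.*

**Proof.** For $\eta$ in a bounded subset of $H^1$, the operators $L_\eta$ and $L_\eta^*$ satisfy uniform Gårding and $H^2$-regularity estimates. By Schatz's duality argument [11], their Galerkin problems are uniquely solvable for $h\le h_0$. The $L^2$-error is at most $Ch^2$ times the $H^2$-norm of the exact solution.

Discrete states exist by Brouwer's theorem and obey $\|y_h'\|\le\|u_h\|$. The discrete problem therefore has a minimizer. It satisfies (16), since the linearized discrete equation is invertible.

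Given any solution of (16), let $y=y(u_h)$ and $p=p(u_h)$. Then $y_h$ is the Galerkin approximation of $y$ for the operator $L_{(y+y_h)/2}$, so $\|y-y_h\|\le Ch^2$. Likewise, $\|p_h-\tilde p\|\le Ch^2$ for the solution $\tilde p$ of $L_{y_h}^*\tilde p=y_h-y_d$. Finally, $L_{y_h}^*(p-\tilde p)=(y-y_h)(1+p')$, which gives $\|p-\tilde p\|\le Ch^2$. ∎

In [7, 9], the next estimates are derived for controls with finitely many kinks. That hypothesis can be omitted, since truncation preserves bounded variation of the derivative; cf. Savaré [10].

**Lemma 7.** *The function $d=\Pi_h\bar u-\bar u$ satisfies $\|d\|\le Ch^{3/2}$ and $|(j'(\bar u),d)|\le Ch^3$.*

**Proof.** Let $\bar p=p(\bar u)$. By (5), $\bar u'=-\bar p'/\lambda$ on the open set $\{\alpha<\bar u<\beta\}$, and $\bar u'=0$ a.e. elsewhere. Since $\bar u$ is Lipschitz, only finitely many components of this set join the two bounds or reach an endpoint of $(0,1)$. On any other component $I$, the function $\bar p'$ has a zero by Rolle's theorem. The variation of $\chi_I\bar p'$ is then at most $2\int_I|\bar p''|$.

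Hence $\bar u'$ has bounded variation, so $\|d\|_{L^\infty}\le Ch$ and $\|d\|_{L^1}\le Ch^2$. This proves the first estimate. On a cell where $j'(\bar u)$ has no zero, $\bar u$ is constant and $d=0$. On the remaining cells, $|j'(\bar u)|\le Ch$. This proves the second. ∎

**Theorem 3.** *Under Assumption 1, there are $C,h_0>0$ such that every solution of (16) with $h\le h_0$ satisfies*
$$\|u_h-\bar u\|\le Ch^{3/2}.$$

**Proof.** Consider any sequence of solutions with $h\to0$ and $u_h\rightharpoonup u$. By Lemma 6, $p_h\to p(u)$ in $L^2$. Testing the inequality in (16) with admissible approximations of $u$ gives $\limsup\|u_h\|\le\|u\|$, so the convergence is strong. Passing to the limit in that inequality shows that $u$ is stationary, and thus $u=\bar u$ by Theorem 2.

Hence (15) applies to all discrete solutions once $h$ is small. With $e=u_h-\bar u$, take $w=\Pi_h\bar u$ in (16) to obtain
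$$
\begin{aligned}
\frac\lambda{100}\|e\|^2&\le(j'(u_h),e-d)+(j'(u_h),d)\\
&\le(p(u_h)-p_h,e-d)+\Lambda\|e\|\,\|d\|+(j'(\bar u),d).
\end{aligned}
$$
Lemmas 6 and 7 and Young's inequality complete the proof. ∎

## 6. Examples of nonuniqueness

Neither part of Assumption 1 can be dropped. The first example adapts the Chebyshev set argument of [4], which goes back to Klee [6]; see also [5]. It applies even to bounds so small that $\|u\|<\nu^2$ on all of $U_{ad}$.

**Proposition 1.** *Let $\omega=(0,1)$. For all $\nu,\lambda>0$ and $\alpha<\beta$, there is a sign-changing target for which (P) has at least two global minimizers.*

**Proof.** The set $\mathcal Y=\{y(u):u\in U_{ad}\}$ is compact in $L^2$. Let $u_1\equiv\beta$, and let $u_2$ equal $\alpha$ on $(0,\frac12)$ and $\beta$ on $(\frac12,1)$. Write $y_i=y(u_i)$. The difference $z=y_1-y_2$ is positive in $(0,1)$ and vanishes at $1$. The midpoint $\hat y=(y_1+y_2)/2$ is generated by the control $\frac12(u_1+u_2)-\frac14zz'$, which exceeds $\beta$ on a nonempty open subset of $(\frac12,1)$. Hence $\hat y\notin\mathcal Y$.

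Suppose that every target has a unique optimal state $S(y_d)$. Then $S$ is continuous. For each $N>0$, Schauder's theorem on the closed convex hull of $\mathcal Y$ gives a point $\eta_N=S(N(\hat y-\eta_N))$. Comparing its cost with that of $y_i$ yields $N(\hat y-\eta_N,y_i-\eta_N)\le C$, with $C$ independent of $N$. Averaging over $i=1,2$ gives $\|\hat y-\eta_N\|^2\le C/N$. Thus $\hat y\in\mathcal Y$, a contradiction.

So some target has two minimizers, and by Theorem 2 it must change sign. ∎

**Proposition 2.** *Let $\nu=\lambda=1$ and $\alpha=0$. There are $\omega=(0,\epsilon)$, $\beta>0$ and a step function $y_d\ge0$ for which (P) has at least two global minimizers.*

**Proof.** Define $\psi(\Gamma)=\sqrt{2\Gamma}\tanh\sqrt{\Gamma/2}$, an increasing bijection of $[0,\infty)$, and put $c=\frac32\psi^2$. The function $c(\Gamma)-3\Gamma$ is negative for $\Gamma>0$ and tends to $0$ at infinity, so $c$ is not convex. Choose $0<\Gamma_1<\Gamma_2<\Gamma_3$ such that $c(\Gamma_2)$ lies strictly above the chord of $c$ over $[\Gamma_1,\Gamma_3]$. Fix $\beta_0=3\psi(\Gamma_3)$ and $t_1>c(\Gamma_3)/(\Gamma_3-\Gamma_2)$. For small $\epsilon$, take
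$$\beta=\beta_0\epsilon^{-2},\qquad y_d=2t\epsilon^{-5}\chi_{(1-\epsilon,1)},\qquad0\le t\le t_1.$$

Optimal controls vanish outside $\omega$, so we consider $u(x)=\epsilon^{-2}w(x/\epsilon)$ on $\omega$, with $0\le w\le\beta_0$. The state is nonnegative. With $\Gamma=-y'(1)$, it is given on $[\epsilon,1]$ by
$$y(x)=\sqrt{2\Gamma}\tanh\big(\sqrt{\Gamma/2}\,(1-x)\big).$$
Since $y'(\epsilon)\le0$ and $\rho$ is nonincreasing, (3) gives $y'(x)\le\int_x^\epsilon u$ on $\omega$. Hence $y\le\beta_0/2$, and $\Gamma$ is bounded independently of $\epsilon$ and $w$.

Integrating $y'=\frac12y^2-G$ over $\omega$ and evaluating the cost, we find, uniformly in $w$ and $t$,
$$\int_0^1s\,w(s)\,ds=\psi(\Gamma)+O(\epsilon),\qquad\epsilon^3\Big(J-\frac12\|y_d\|^2\Big)=\frac12\|w\|^2-t\Gamma+O(\epsilon).$$
By the Cauchy–Schwarz inequality, the rescaled cost is at least $c(\Gamma)-t\Gamma-o(1)$. For $w(s)=3\psi(\Gamma_i)s$ with $i=1,3$, it equals $c(\Gamma_i)-t\Gamma_i+o(1)$.

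For $\epsilon$ small, therefore, no minimizer has $\Gamma=\Gamma_2$, whatever the value of $t\in[0,t_1]$. At $t=0$ the minimizer has $\Gamma=0$, while at $t=t_1$ every minimizer has $\Gamma>\Gamma_2$. If the minimizer were unique for every $t$, then $\Gamma$ would depend continuously on $t$, which is impossible. ∎

## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for semilinear optimal control problems*, arXiv:1503.07086.

[2] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity*, arXiv:1902.09639.

[3] E. Casas, *Using piecewise linear functions in the numerical approximation of semilinear elliptic control problems*, Adv. Comput. Math. 26 (2007).

[4] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250.

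[5] J. Fletcher and W. B. Moors, *Chebyshev sets*, J. Aust. Math. Soc. 98 (2015).

[6] V. Klee, *Convexity of Chebyshev sets*, Math. Ann. 142 (1961).

[7] P. Merino, *Finite element error estimates for an optimal control problem governed by the Burgers equation*, arXiv:1411.4191.

[8] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, arXiv:2002.04485.

[9] A. Rösch, *Error estimates for linear-quadratic control problems with control constraints*, Optim. Methods Softw. 21 (2006).

[10] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal. 27 (1996).

[11] A. H. Schatz, *An observation concerning Ritz–Galerkin methods with indefinite bilinear forms*, Math. Comp. 28 (1974).

[12] E. Trélat, X. Zeng and C. Zhang, *Global exponential turnpike properties for optimal control of the viscous Burgers equation*, arXiv:2607.28042.
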